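# A Sharp Trade-off Between Repair and Capacity in Randomly Damaged Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Venkatesh showed that an outer-product network of $n$ neurons, whose links survive independently with probability $p$, retains about $pn/(2\log pn^2)$ random memories as fixed points. We determine how far this can be improved if the weights are chosen in any way whatever before the damage, and fewer than $R$ surviving weights may be altered after it. The main result is the following: *if $pn/\log n\to\infty$ and $(1-p)\log(pn^2/R)\to\infty$, the capacity is asymptotic to***
$$\frac{pn}{2(1-p)\log(pn^2/R)}.$$
**The converse lets the altered weights take arbitrary real values, while the matching construction only severs further links. Under the same conditions and without repair ($R=1$), no learning rule improves on the outer-product estimate by more than an asymptotic factor $1/(1-p)$. This last bound also holds for one-step correction of random errors.**

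*Index Terms*—**Associative memory, storage capacity, fault tolerance, converse theorem, pruning, random graph.**

## I. Introduction

### A. The Problem

A set of random memories is written into a fully interconnected network of $n$ threshold neurons. A devil then severs each link independently with probability $q=1-p$. Venkatesh [1] proved that, with outer-product weights, about $pn/(2\log pn^2)$ memories all remain stable.

There are two natural ways to try to do better. We may prepare for the devil by choosing better weights. We may also inspect the damage and mend a few of the surviving links. This correspondence finds the limit of the two together.

*Suppose that $pn/\log n\to\infty$ and $q\log(pn^2/R)\to\infty$. With the best learning rule and fewer than $R$ repairs, the number of random memories that can all be kept stable is asymptotic to $pn/[2q\log(pn^2/R)]$. The answer is the same whether a repair may assign any real weight or may only cut a link.*

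Better weights are thus worth a factor $1/q$. The logarithm is that of the number of surviving links per repair. The conclusion of [1] imagines a benevolent devil who designs sparse architectures to suit restricted families of memories. Our result shows what such a devil can do for random memories when he follows the random one.

The outer-product rule itself is well understood. Its capacity under full connectivity was studied by McEliece *et al.* [2] and Bovier [3], and on sparse graphs by Komlós and Paturi [4] and Löwe and Vermet [5], [6]. These results concern one prescribed rule. In the physics literature, Komoda *et al.* [7] compared two rules under random damage, and found the outer-product network more robust than the maximally stable network at high dilution. Wong and Sherrington [8] found that outer-product weights emerge when one optimizes against strong input noise. López and Kinzel [9] used the replica method to compute how much a perceptron can learn by cutting a constant fraction of its random weights.

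The closest rigorous work is that of Barnfield *et al.* [10]. They find a sharp threshold, over all weight matrices, for an undamaged linear memory with winner-take-all decoding. Their construction reserves some coordinates to correct the failures of an outer-product memory. We use this idea too, with reserves of decreasing size in the spirit of Kim and Roche [11]. In both of those works every weight is chosen with full knowledge of the instance. To our knowledge, neither the optimal capacity in the model of [1] nor its dependence on a repair budget has been determined before.

*Notation:* Logarithms are natural and $x_+=\max(x,0)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1$ for the all-ones vector. Inequalities and positive parts of vectors are taken componentwise. A *random sign* vector or matrix has independent, uniform $\pm1$ entries. Implied constants, and positive constants $c$, may depend on the fixed parameters $\epsilon$ and $\rho$, but not on the weights. Asymptotic estimates are asserted for large $n$.

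### B. The Setting

We use the model of [1]. The memories $u^1,\dots,u^m\in\{-1,1\}^n$ are independent random sign vectors. A *learning rule* is any map from the memories to a real $n\times n$ matrix $(w_{ij})$. It may depend on all the parameters, and the matrix need not be symmetric or have zero diagonal.

The link from $j$ to $i$ survives if $\pi_{ij}=1$. The $n^2$ variables $\pi_{ij}$ are independent Bernoulli$(p)$, and independent of the memories. In state $u$, neuron $i$ of the damaged network outputs $\operatorname{sgn}(\sum_j\pi_{ij}w_{ij}u_j)$, where $\operatorname{sgn}0=1$. A memory is *stable* if it is a fixed point.

A *repair* replaces the weight of one surviving link by any real number. A *cut* is a repair with new value zero. Repairs are chosen with full knowledge of the memories and the damage. We allow fewer than $R$ of them in the whole network, where $R\ge1$, so that $R=1$ means no repair. Put
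$$d=pn,\qquad t=\log\frac{pn^2}{R},\qquad m^*=\frac{d}{2qt}.$$
The parameters $p$ and $R$ may vary with $n$, subject to
$$d/\log n\to\infty,\qquad qt\to\infty. \tag{1}$$
It follows that $t\to\infty$, $t\le2\log n$, $q\ge1/t$, $m^*\to\infty$, and $m^*=o(d)$.

For a fixed neuron $i$, the numbers $x_{\alpha j}=u_i^\alpha u_j^\alpha$, $j\ne i$, form a random sign matrix. If the neuron has no self-link and has current weights $v_j$, we call $F_\alpha=\sum_jx_{\alpha j}v_j$ its *fields*. The neuron is correct on all memories if every field is positive. It errs if some field is negative.

### C. The Algorithm

Our construction combines a classical rule with banks of weak links, called *fuses*, whose weights do not depend on the memories. Fix $0<\epsilon<1$ and set
$$m=\lfloor(1-\epsilon)m^*\rfloor,\qquad\gamma=\frac{\epsilon}{14},\qquad n_0=\lfloor(1-\gamma)n\rfloor,\qquad r=\frac{pn_0}{qm}\sim\frac{2(1-\gamma)t}{1-\epsilon}.$$
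Each neuron uses $n_0$ links from other neurons as its *main* links. Let $X$ be the corresponding $m\times n_0$ sign matrix. The main weights are
$$w=\frac{X^T\mathbf 1}{pn_0}\qquad\text{or}\qquad w=\frac1pX^T(XX^T)^{-1}\mathbf 1. \tag{2}$$
The first is the outer-product rule, used when $p\to0$. The second is a pseudo-inverse rule (cf. [12]), used when $p$ is bounded away from zero. We take $w=0$ if the inverse does not exist.

Let $B$ be the largest integer $b\ge1$ with $\gamma2^{-b}d\ge\max\{t^2,de^{-2t}\}$, or $B=1$ if there is none. For $1\le b\le B$, bank $b$ consists of $\lfloor\gamma2^{-b}n\rfloor$ further links from other neurons. Its expected number of survivors, and the common weight of its links, are
$$k_b=p\lfloor\gamma2^{-b}n\rfloor,\qquad a_b=\Big(\frac{\gamma}{rb^2k_b}\Big)^{1/2}. \tag{3}$$
All other weights are zero. After the damage, a neuron that errs cuts some fuses in a bank just large enough to correct it.

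## II. Stable Memories

The following is the main result.

*Theorem 1:* Assume (1) and fix $0<\epsilon<1$.

a) If $m\ge(1+\epsilon)m^*$, then for every learning rule the probability that fewer than $R$ repairs can make all memories stable tends to zero.

b) If $m\le(1-\epsilon)m^*$, there is a learning rule for which, with probability tending to one, fewer than $R$ cuts make all memories stable.

*Remarks:* Take first $R=1$. If $\log n/n\ll p\ll1$, the estimate of [1] is optimal over all learning rules, constant included. If $p=1/2$, the optimum is $n/(4\log n)$, which equals the capacity of the *undamaged* outer-product network. Near $p=1$, no rule retains a linear number of memories once $q\log n\to\infty$.

Next let $q$ be bounded away from zero. Then $n^{o(1)}$ repairs gain nothing asymptotically, while $\sqrt{pn^2}$ cuts double the capacity. Cutting a fraction $1/\log n$ of the surviving links raises it to $pn/(2q\log\log n)$. Any $m=o(pn)$ can be reached by cutting a vanishing fraction of the surviving links, but repairing a vanishing fraction never gives a capacity of order $pn$.

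The formula has a simple source. For any weights, the ratio of a mean field to its standard deviation has root mean square at most about $\sqrt{d/qm}$ over the memories. A Gaussian approximation then suggests that a fraction of about $e^{-d/2qm}$ of the fields is wrong. The proof must show that neither uneven weights nor correlated fields escape this estimate, and that one repair cannot remove very many errors.

### A. Proof of the Converse

We may disregard all but the first $\lceil(1+\epsilon)m^*\rceil$ memories, since the argument permits the weights to depend on the others. Let $m$ have this value. Fix $0<\delta<1/10$ such that $(1+\epsilon)(1-\delta)(1-6\delta)>1$, and write
$$z_\nu=\sqrt{2(1-\nu\delta)t},\qquad\text{so that }z_6<z_5<z_4.$$

Put $\bar p=\max(p,\delta)$ and $\bar q=1-\bar p\ge(1-\delta)q$. We damage the off-diagonal links in two independent stages, with survival probabilities $p/\bar p$ and $\bar p$.

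Fix neuron $i$. Suppose that $N$ of its off-diagonal links pass the first stage, and let $X$ be their $m\times N$ sign matrix. Order these links so that $|w_1|\ge\dots\ge|w_N|$, breaking ties by index. Let $\zeta\in\{0,1\}^N$ record the second stage. Write $w^{(j)}$ for $w$ with its first $j$ coordinates set to zero, and define
$$s^{(j)}=\bar pXw^{(j)},\qquad G^{(j)}=X\operatorname{diag}(w^{(j)})(\zeta-\bar p\mathbf 1),\qquad\sigma_j^2=\bar p\bar q\|w^{(j)}\|^2.$$
The links beyond the $j$th contribute $s^{(j)}+G^{(j)}$ to the fields. Over $\zeta$, each component of $G^{(j)}$ has mean zero and variance $\sigma_j^2$.

We distinguish two ranges:

- the *sparse range* $d\le e^{\delta t}$, where we put $h=\lfloor t\sqrt m\rfloor$;
- the *dense range* $d>e^{\delta t}$, where we put $h=\lfloor d/t^2\rfloor$.

Call the neuron *regular* if the following hold, with suitable deterministic $o(1)$ terms.

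(R1) $N=(1+o(1))d/\bar p$, $\ \|X\|^2\le2N$, and $u_i^\alpha=-1$ for some $\alpha$.

(R2) $\|s^{(h)}\|^2\le mz_6^2\sigma_h^2$.

(R3) $\|X_J\|^2=O(m+|J|\log(eN/|J|))$ for every nonempty set $J$ of columns.

(R4) In the dense range, uniformly over $y\in\mathbb R$ and vectors $v$ with at most $2h$ nonzero entries,
$$\tfrac1m\#\{\alpha:(Xv)_\alpha\le y\}=P\{\langle v,\xi\rangle\le y\}+o(1),$$
where $\xi$ is a random sign vector.

A neuron is regular with probability $1-o(1)$. Indeed, Lemma A3 gives $\|X\|^2=(1+o(1))N$ with probability $1-o(1)$, and the rest of (R1) is immediate. On the same event,
$$\|s^{(h)}\|^2\le(1+o(1))\frac{d\sigma_h^2}{\bar q}\le(1+o(1))\frac{2tm\sigma_h^2}{(1+\epsilon)(1-\delta)}, \tag{4}$$
which gives (R2). For (R3), use Lemma A3 with $y^2=m+2|J|\log(eN/|J|)$ and sum over $J$. For (R4), Lemma A4 bounds the number of subsets that these half-spaces cut from $m$ points by
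$$\binom N{2h}\Big(\frac{em}{2h+1}\Big)^{2h+1}=e^{O(h\log t)}=e^{o(m)},$$
and then gives the uniform approximation.

The central estimate concerns a single neuron.

*Lemma 1:* Let $m=\Theta(d/qt)$ and $D=de^{-(1-2\delta)t}$. Set
$$(k,P_*)=\begin{cases}(0,\ e^{-(1-2\delta)t})&\text{in the sparse range},\\(\lfloor D\rfloor,\ e^{-\delta t}\min\{1,D\})&\text{in the dense range}.\end{cases}$$
With probability at least $P_*$ over $\zeta$, a regular neuron without a self-link cannot be made correct on all memories by $k$ or fewer repairs.

*Proof in the sparse range:* Here $d\le n^{2\delta}$, so $p\to0$, $\bar p=\delta$, and $N=\Theta(mt)$. We treat the largest coefficients separately, as is usual for tails of weighted sums [13]. Put
$$\ell=\lfloor\delta t/\log(1/\delta)\rfloor,\qquad a=|w_\ell|,\qquad\sigma=\sigma_\ell.$$
Every assignment of $\zeta_1,\dots,\zeta_\ell$ has probability at least $e^{-\delta t}\ge P_*$. If $a=0$, severing these links leaves only zero weights. The output is then always $+1$, which is an error by (R1). Assume from now on that $a>0$.

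There is an index $\alpha$ with the following three properties.

1) At least $\ell/3$ of the products $w_jx_{\alpha j}$, $j\le\ell$, are negative.

2) $|s_\alpha^{(\ell)}-s_\alpha^{(h)}|\le o(\sqrt t)\,\sigma$.

3) $s_\alpha^{(h)}\le z_5\sigma_h$.

To see this, note that an index violating 1) has $\sum_{j\le\ell}x_{\alpha j}\operatorname{sgn}w_j>\ell/3$. By (R3) there are $O(m/\ell+\log(eN/\ell))=o(m)$ such indices. Next, $h\log(eN/h)=o(mt)$, so (R3) gives $\|s^{(\ell)}-s^{(h)}\|^2\le o(mt)\sigma^2$. Thus 2) holds with $o(m)$ exceptions. Finally, by (R2), property 3) holds for at least $(1-z_6^2/z_5^2)m\ge\delta m$ indices.

Fix such an $\alpha$. With probability at least $e^{-\delta t}$, the survivors among the first $\ell$ links are exactly those with negative products. They then contribute at most $-a\ell/3$ to $F_\alpha$. By independence, it suffices to prove
$$P\{s^{(\ell)}_\alpha+G^{(\ell)}_\alpha<a\ell/3\}\ge e^{-(1-3\delta)t}. \tag{5}$$
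This is trivial if $\sigma=0$. Otherwise let $0<\eta\le1/4$ be a small constant.

Suppose first that $\sigma_h\ge\eta\sigma$. Then 2) and 3) give $s_\alpha^{(\ell)}+2\sigma\le z_4\sigma_h$. For $j>h$ we have
$$|w_j|\le\|w^{(\ell)}\|/\sqrt{h-\ell}=o(\sigma_h/\sqrt t).$$
Lemma A1 therefore gives $P\{G_\alpha^{(h)}\le-z_4\sigma_h\}\ge e^{-(1-4\delta+o(1))t}$. Independently, $G_\alpha^{(\ell)}-G_\alpha^{(h)}\le2\sigma$ with probability at least $3/4$, by Chebyshev's inequality. This proves (5).

Suppose instead that $\sigma_h<\eta\sigma$. Then $s_\alpha^{(\ell)}\le z\sigma$, where $z=2\eta\sqrt t$. Let $c_1$ be the constant $c(1)$ of Lemma A1. If $za\le c_1\sigma$, that lemma gives $P\{G_\alpha^{(\ell)}\le-z\sigma\}\ge e^{-4\eta^2t}$, and (5) follows. If $za>c_1\sigma$, then with probability at least $3/4$,
$$s_\alpha^{(\ell)}+G_\alpha^{(\ell)}\le(z+2)\sigma\le8\eta^2ta/c_1<a\ell/3,$$
provided that $\eta$ is small enough in terms of $\delta$. Again (5) follows.

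*Proof in the dense range:* Now $N=\Theta(d)$, $cd/t\le m\le N$, and $k=o(h)$. Moreover, $d$ exceeds every fixed power of $t$. Put $a=|w_h|$.

*Case 1: $\|w^{(h)}\|^2\le a^2d/t^4$.* Here a few large weights dominate the neuron. With probability $1-o(1)$, at least $\bar ph/2$ of the first $h$ links survive. Assume this, and make any $k$ or fewer repairs. Write the final weights as $v+v'$, where $v$ is their restriction to the first $h$ links and the repaired links. Then $v$ has at most $2h$ nonzero entries, and
$$\|v\|^2\ge a^2\bar ph/4,\qquad\|v'\|\le\|w^{(h)}\|.$$
By (R4) and (A.1), at least $m/11$ components of $Xv$ are at most $-\|v\|/2$. If no field is negative, it follows that
$$m\|v\|^2/44\le\|Xv'\|^2\le2Na^2d/t^4.$$
The left side is at least $ca^2d^2/t^3$, so this is impossible if $a>0$. If $a=0$, it forces $v=v'=0$, and the neuron errs by (R1).

*Case 2: $\|w^{(h)}\|^2>a^2d/t^4$.* Scale the weights so that $\|w^{(h)}\|=1$, and drop the index $h$ from $s$, $G$, and $\sigma$. Then
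$$a\le t^2/\sqrt d,\qquad\sigma^2=\bar p\bar q\ge c/t. \tag{6}$$
Condition on $\zeta_1,\dots,\zeta_h$. After repair the field vector is $s+G+Xv$, with $v=v_0+v_1$. Here $v_0$ is fixed and supported on the first $h$ coordinates, and $v_1$ has at most $k$ nonzero entries. Define the set of exposed memories
$$A(v_1)=\{\alpha:s_\alpha+(Xv)_\alpha<z_5\sigma\}.$$
We show that these sets are large, that there are few of them, and that the noise $G$ is unlikely to spare any one of them.

Put $\mu=z_5\sigma$ and $\phi(y)=\min\{2\mu,(\mu-y)_+\}$. This function is monotone and satisfies $\phi(y)+\phi(-y)=2\mu$. By (R4) and the symmetry of $\langle v,\xi\rangle$, the average of $\phi((Xv)_\alpha)$ over $\alpha$ is $(1+o(1))\mu$. Outside $A(v_1)$ we have $\phi((Xv)_\alpha)\le|s_\alpha|$. Hence (R2) gives
$$(1-o(1))\mu\le2\mu|A(v_1)|/m+z_6\sigma.$$
Since $z_6/z_5\le1-\delta/2$, every $v_1$ satisfies $|A(v_1)|\ge\delta m/5$.

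The family of sets $A(v_1)$ does not depend on $\zeta_{h+1},\dots,\zeta_N$. If $k=0$, it has one member. If $k\ge1$, then $k\ge D/2$, and Lemma A4 bounds its size by
$$\binom Nk(em/k)^k\le(eN/k)^{2k}=e^{O(Dt)}. \tag{7}$$
Successful repair requires, for some $A$ in this family, the event
$$\mathcal E_A=\{G_\alpha>-z_5\sigma\text{ for all }\alpha\in A\}.$$

Fix $A$, and put
$$Z=\#\{\alpha\in A:G_\alpha\le-z_4\sigma\},\qquad M=de^{-(1-4\delta)t}=De^{2\delta t}.$$
By (6) and Lemma A1, $EZ=Me^{o(t)}$. The correlation matrix of $G$ is $X\operatorname{diag}(w^{(h)})^2X^T$, whose norm is at most $2Na^2=O(t^4)$. Each row consequently has only $O(t^{10})$ entries larger than $1/t$. For every other pair $\alpha,\beta$, Bernstein's inequality gives
$$P\{G_\alpha+G_\beta\le-2z_4\sigma\}\le e^{-z_4^2+o(t)}.$$
Thus $EZ^2\le e^{o(t)}(M+M^2)$, and the Paley–Zygmund inequality yields
$$P\{Z\ge EZ/2\}\ge e^{-o(t)}\min\{1,M\}. \tag{8}$$
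The event in (8) excludes $\mathcal E_A$. This proves the lemma when $k=0$.

When $k\ge1$ we have $M\ge1$, and we need a bound strong enough to pay for (7). The vector $G$ is an affine function of $(\zeta_j)_{j>h}$, with Lipschitz constant at most $a\|X\|=O(t^2)$. The inequalities defining $\mathcal E_A$ persist on its convex hull. Any point with $Z\ge EZ/2$ therefore has squared distance at least
$$c\,t^{-4}(z_4-z_5)^2\sigma^2EZ\ge Me^{-o(t)}$$
from that hull. Lemma A2 and (8) give
$$P\{\mathcal E_A\}\le\exp\big(o(t)-Me^{-o(t)}\big)\le\exp(-De^{\delta t}).$$
By (7), the union of the events $\mathcal E_A$ has probability $o(1)$. The neuron thus needs more than $k$ repairs with probability $1-o(1)\ge P_*$. □

We now sum over the neurons. Since $nde^{-t}=R\ge1$ and $e^t\le n^2$, in both ranges
$$nP_*\ge e^{\delta t},\qquad n(k+1)P_*\ge Re^{\delta t}.$$
Regularity is independent of the self-link, and $qn\to\infty$. By Markov's inequality, only $o(qn)$ neurons are irregular and have lost their self-links, with probability tending to one. So, with probability tending to one, at least $qn/2$ neurons are regular and have no self-link.

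Condition on the memories, the self-links, and the first stage. The second stages at different neurons are independent, and $qnP_*\to\infty$. With probability tending to one, at least $qnP_*/4$ neurons therefore need at least $k+1$ repairs each. The total is at least $qRe^{\delta t}/4>R$. This proves part a). □

### B. Proof of Achievability

We use the construction and notation of Section I-C. A smaller set of memories can be padded with random dummy memories, which can then be fixed by averaging. For each $n$, use whichever rule in (2) has the larger probability of success. By passing to subsequences, we may assume that $p\to0$ or that $p$ is bounded away from zero.

The first lemma says that cutting fuses can raise the fields by any prescribed vector of moderate length, with a small error in every component.

*Lemma 2:* There are absolute constants $c,C>0$ such that an $m\times k$ random sign matrix $Y$ has the following property with probability at least $1-e^{-ck}$. For every $g\in\mathbb R^m$ with $\|g\|\le k/64$, some $y\in\{0,1\}^k$ satisfies
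$$Yy\ge g-C\sqrt{k\log(2+m/k)}\;\mathbf 1.$$

*Proof:* Let $Y_j$ be the columns of $Y$, and put $V=k^{-1/2}\sum_jY_j$. For constants $C_0,c_0>0$, define
$$\tau^2=2\log(2+m/k)+C_0,\qquad\Lambda=c_0\sqrt k/\tau,\qquad T=\{\lambda:\|\lambda\|=1,\ \|\lambda\|_1\le\Lambda\}.$$
For $\lambda\in T$ we have $\langle\lambda,V\rangle\le\tau\Lambda+\|(|V|-\tau\mathbf 1)_+\|$. The bound $P\{|V_\alpha|>x\}\le2e^{-x^2/2}$ gives $E(|V_\alpha|-\tau)_+^2\le4e^{-\tau^2/2}$. Hence
$$E\sup_{\lambda\in T}\langle\lambda,V\rangle\le(c_0+2e^{-C_0/4})\sqrt k\le\sqrt k/128$$
for suitable $c_0$ and $C_0$.

Let $\psi(x)=\min(x_+,1)$. By (A.1), $E\psi(\langle\lambda,Y_j\rangle)\ge3/64$ for every unit vector $\lambda$. Lemma A5 now shows that, with probability at least $1-e^{-ck}$,
$$\sum_j\langle\lambda,Y_j\rangle_+\ge k/64\qquad\text{for all }\lambda\in T. \tag{9}$$
If $T$ is empty, (9) is vacuous.

Assume (9), and let $\lambda$ be any probability vector. If $\|\lambda\|\ge1/\Lambda$, then $\lambda/\|\lambda\|\in T$, so $\sum_j\langle\lambda,Y_j\rangle_+\ge\langle\lambda,g\rangle$. Otherwise $\langle\lambda,g\rangle\le k/(64\Lambda)$. In either case
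$$\max_{y\in[0,1]^k}\langle\lambda,Yy-g\rangle\ge-\frac{k}{64\Lambda}=-\frac{\tau\sqrt k}{64c_0}.$$
By the minimax theorem, a single $y\in[0,1]^k$ satisfies this bound for all $\lambda$, and hence in every component. Round it by Lemma A6. □

The second lemma controls the contribution $F^0$ of the surviving main links to the fields of one neuron.

*Lemma 3:* There is an event $\mathcal G$, determined by $X$ and of probability $1-o(1/n)$, such that for every $\alpha$,
$$E[e^{-rF_\alpha^0};\mathcal G]\le e^{-(1/2-o(1))r}. \tag{10}$$
Moreover, $\|F^0-\mathbf 1\|^2=o(d/t)$ with probability $1-o(1/n)$.

*Proof:* Suppose that $p\to0$, and let $\mathcal G$ be the whole space. With $y=r/(pn_0)=1/(qm)$, the generating function calculation of [1] gives
$$Ee^{-rF^0_\alpha}=[q+pe^{-y}\cosh^{m-1}y]^{n_0}\le\exp\{-pn_0(1-e^{-y+my^2/2})\}.$$
As $q\to1$ and $m\to\infty$, this proves (10).

If $S$ is the set of surviving main links, then $F^0=X_SX_S^T\mathbf 1/(pn_0)$. Since $m+\log n=o(d)$, the Chernoff bound for $|S|$ and Lemma A3 give $\|X_SX_S^T/(pn_0)-I\|=o(1)$ with probability $1-o(1/n)$. Thus $\|F^0-\mathbf 1\|^2=o(m)=o(d/t)$.

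Suppose next that $p$ is bounded away from zero. Let $\mathcal G$ be the event that
$$\|XX^T/n_0-I\|=o(1),\qquad\|w\|_\infty=O(\sqrt{m\log n}/n).$$
The first condition holds with probability $1-o(1/n)$ by Lemma A3. For the second, let $x_j$ be column $j$ of $X$ and put $Q_j=XX^T-x_jx_j^T$. The first condition implies $Q_j\succeq(n_0/2)I$, and then
$$pw_j=\frac{x_j^TQ_j^{-1}\mathbf 1}{1+x_j^TQ_j^{-1}x_j},\qquad\|Q_j^{-1}\mathbf 1\|\le\frac{2\sqrt m}{n_0}.$$
The column $x_j$ is independent of $Q_j$. Conditionally on any such $Q_j$, Hoeffding's inequality bounds the numerator by $O(\sqrt{m\log n}/n)$ except with probability $n^{-3}$. A union bound over $j$ gives $P\{\mathcal G\}=1-o(1/n)$.

Given $X\in\mathcal G$, each $F_\alpha^0$ has mean $1$ and variance $pq\|w\|^2=(1+o(1))/r$. Also $r\|w\|_\infty\to0$. Applying $e^x\le1+x+x^2e^{|x|}/2$ to each centered summand gives $Ee^{-rF^0_\alpha}\le e^{-r+(1+o(1))r/2}$, which is (10).

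Finally, $\|F^0-\mathbf 1\|$ is a convex function of the survival indicators. Its mean square is $O(m/r)$, and its Lipschitz constant is at most $\|X\|\|w\|_\infty=O(\sqrt{\log n})$. By Lemma A2 it is $O(\sqrt{m/r}+\log n)=o(\sqrt{d/t})$, except with probability $n^{-2}$. □

We can now specify the cuts. The definition of the banks gives, uniformly for $b\le B$,
$$k_b\sim\gamma2^{-b}d,\qquad k_b/t\to\infty,\qquad B\le3t,\qquad k_B\le2\max\{t^2,de^{-2t}\}.$$
If $B\ge2$, then also $k_b\ge t^2/2$ for every $b$.

Let $Y_b$ be the $m\times K_b$ sign matrix of the survivors in bank $b$. The field vector and its *deficit* are
$$F=F^0+\sum_ba_bY_b\mathbf 1,\qquad\Delta=\|(\gamma\mathbf 1-F)_+\|.$$
Call bank $b$ *sound* if $k_b/2\le K_b\le2k_b$ and $-Y_b$ has the property in Lemma 2. This fails with probability at most $3e^{-ck_b}$. For a sound bank, $m/K_b=O(2^b)$, so
$$a_b\sqrt{K_b\log(2+m/K_b)}=O(r^{-1/2})=o(1).$$
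Cutting the fuses indicated by $y$ adds $-a_bY_by$ to the fields. Apply Lemma 2 with $g=(\gamma\mathbf 1-F)_+/a_b$. It shows that cuts in a sound bank can make every field at least $\gamma-o(1)>0$, whenever the current deficit is at most
$$\Delta_b=\frac{a_bk_b}{128},\qquad\text{where }\ \Delta_b^2=\Theta\Big(\frac{k_b}{tb^2}\Big). \tag{11}$$

Each neuron proceeds as follows.

1) If all fields are positive, it cuts nothing.

2) Otherwise it uses the sound bank of largest index $b\ge2$ with $\Delta\le\Delta_b$.

3) If there is no such bank, it cuts all surviving fuses in banks $2,\dots,B$, and then uses bank $1$.

Let $\mathcal H$ be the event that $\mathcal G$ and the last assertion of Lemma 3 hold, that the neuron has at most $2d$ surviving links, that bank $1$ is sound, and that
$$\|Y_1\mathbf 1\|^2\le4K_1(m+2\log n).$$
The last condition fails with probability at most $n^{-2}$. This is because, given $K_1>0$, the components $V_\alpha$ of $Y_1\mathbf 1/\sqrt{K_1}$ are independent and satisfy $Ee^{V_\alpha^2/4}\le\sqrt2$. Hence $P\{\mathcal H\}=1-o(1/n)$.

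On $\mathcal H$, the squared deficit after banks $2,\dots,B$ are removed is at most
$$\|F^0-\mathbf 1+a_1Y_1\mathbf 1\|^2=o(d/t)<\Delta_1^2.$$
The procedure therefore succeeds on $\mathcal H$.

It remains to count the cuts. The banks are independent of the main links. Since $ra_b\to0$, they multiply the generating function in (10) by at most
$$\exp\Big\{\sum_bk_b(\cosh ra_b-1)\Big\}\le\exp\Big\{\sum_bk_br^2a_b^2\Big\}\le e^{2\gamma r}.$$
Using $x_+^2\le e^{rx}$, we obtain
$$U:=E[\Delta^2;\mathcal G]\le me^{-(1/2-3\gamma-o(1))r}\le de^{-(1+\epsilon/2)t}. \tag{12}$$
The last step holds because $(1-6\gamma)(1-\gamma)/(1-\epsilon)>1+\epsilon/2$.

On $\mathcal H$, using bank $b$ costs $O(k_b)$ cuts, including when $b=1$. Bank $B$ is used only if $\Delta\ge\gamma$. A bank $b<B$ is used only if bank $b+1$ is unsound or $\Delta>\Delta_{b+1}$. By (11), (12), and Markov's inequality,
$$\begin{aligned}E[\text{cuts};\mathcal H]&\le O(k_B)\min\{1,U/\gamma^2\}+\sum_{b<B}O(k_b)\Big(\frac U{\Delta_{b+1}^2}+e^{-ct^2}\Big)\\&=O\big(t^4U+de^{-2t}\big)=o(de^{-t})=o(R/n).\end{aligned}$$
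With probability tending to one, $\mathcal H$ holds at all $n$ neurons. On that event the total number of cuts has expectation $o(R)$, and Markov's inequality proves part b). □

## III. Error Correction

We turn to the correction of random errors. Fix $0\le\rho<1/2$ and put $\theta=1-2\rho$. As in [1], the probe $\hat u^\alpha$ is formed by reversing each component of $u^\alpha$ independently with probability $\rho$. The reversals are independent of the memories and the damage. The network *corrects the probes* if one synchronous step maps $\hat u^\alpha$ to $u^\alpha$ for every $\alpha$.

*Theorem 2:* Fix $0<\epsilon<1$ and let $pn/\log n\to\infty$.

a) If $m\le(1-\epsilon)\theta^2pn/(2\log pn^2)$, the damaged outer-product network corrects the probes with probability tending to one.

b) If $qt\to\infty$ and $m\ge(1+\epsilon)\theta^2m^*$, then for every learning rule the probability that fewer than $R$ repairs can make the network correct the probes tends to zero. This holds even if the repairs are chosen after the probes are seen.

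*Remarks:* Part a) is the leading term of [1, Theorem 2], which assumes $pn\ge\log^{3+c}n$. We include a short proof under the weaker hypothesis so that it can be compared with part b). Taking $R=1$, we see that for $\log n/n\ll p\ll1$ the outer-product rule has asymptotically the largest one-step capacity of all learning rules, for every fixed $\rho$.

*Proof:* Let $\eta_j^\alpha=u_j^\alpha\hat u_j^\alpha$. This sign has mean $\theta$, so Hoeffding's lemma gives $Ee^{-y\eta_j^\alpha}\le e^{-\theta y+y^2/2}$. With outer-product weights, a surviving link $j$ contributes to the field the sum of $\eta_j^\alpha$ and $m-1$ independent uniform signs. These contributions are independent over $j$. Taking $y=\theta/m$, a given field is nonpositive with probability at most
$$[q+pe^{-\theta y+my^2/2}]^{n-1}\le\exp\{-p(n-1)(1-e^{-\theta^2/2m})\}.$$
The bound increases with $m$. At the largest permitted $m$, which tends to infinity, it is at most $(pn^2)^{-1/(1-\epsilon)+o(1)}$. There are $nm\le pn^2$ fields, so part a) follows from the union bound.

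For part b), take $m=\lceil(1+\epsilon)\theta^2m^*\rceil$. Repeat Section II-A with $X$ replaced by the matrix $\hat X$ with entries $u_i^\alpha\hat u_j^\alpha=x_{\alpha j}\eta_j^\alpha$. This is again a random sign matrix, so (R1), (R3), and (R4) hold as before.

Only (R2) needs a new argument. The pair $(X,w^{(h)})$ is independent of the reversals. Conditionally on this pair,
$$E\|(\hat X-\theta X)w^{(h)}\|^2\le m\|w^{(h)}\|^2.$$
Since $m=o(N)$, with probability $1-o(1)$ we have $\|\hat Xw^{(h)}\|\le(\theta+o(1))\sqrt N\|w^{(h)}\|$. The middle term of (4) thus gains a factor $\theta^2$, as does $m$, and (R2) follows.

Lemma 1 uses only regularity and the order of $m$. The summation over neurons is unchanged once we also condition on the probes. □

## IV. Conclusion

Under (1), the estimate of [1] for stable memories can be improved by exactly two factors. Choosing the weights well gains $1/q$. Repair replaces $\log pn^2$ by $\log(pn^2/R)$, and cutting links achieves this as well as retuning them does.

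Several questions remain. We have not treated $pn=O(\log n)$ or bounded $qt$. For $\rho>0$ and fixed $p$, the two parts of Theorem 2 leave a gap of a factor $1/q$ at $R=1$. Our construction uses asymmetric weights, and we have proved only that the repaired memories are stable. It would be interesting to know whether the same trade-off can be attained with a linear radius of attraction over several steps.

## Appendix A: Large Deviations and Rounding

We collect the published results used above. For a random sign vector $\xi$ we have $E\langle v,\xi\rangle^4\le3\|v\|^4$. Symmetry and the Paley–Zygmund inequality therefore give
$$P\{\langle v,\xi\rangle\le-\|v\|/2\}=P\{\langle v,\xi\rangle\ge\|v\|/2\}\ge3/32. \tag{A.1}$$

*Lemma A1 (Bernstein; Kolmogorov, see [14, Lemma 8.1]):* Let $S$ be a sum of independent centered variables, each bounded by $a$ in absolute value, with total variance $\sigma^2$. For $y>0$,
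$$P\{S\le-y\}\le\exp\{-y^2/(2\sigma^2+2ay/3)\}.$$
For every $\kappa>0$ there are constants $z(\kappa),c(\kappa)>0$ such that, if $z\ge z(\kappa)$ and $za\le c(\kappa)\sigma$, then
$$P\{S\le-z\sigma\}\ge e^{-(1+\kappa)z^2/2}.$$

*Lemma A2 (Talagrand [15]):* Let $\zeta\in\{0,1\}^N$ have independent coordinates. For $\mathcal E\subseteq\{0,1\}^N$ and $y\ge0$,
$$P\{\mathcal E\}\,P\{\operatorname{dist}(\zeta,\operatorname{conv}\mathcal E)\ge y\}\le e^{-y^2/4},$$
where the distance is Euclidean. In particular, a convex $L$-Lipschitz function of $\zeta$ exceeds its median by more than $Ly$ with probability at most $2e^{-y^2/4}$.

*Lemma A3 ([16, Theorem 4.6.1]):* Let $a\le b$ and $y\ge0$. With probability at least $1-2e^{-y^2}$, all $a$ singular values of an $a\times b$ random sign matrix lie within $C(\sqrt a+y)$ of $\sqrt b$, where $C$ is absolute.

*Lemma A4 (see [17, Chs. 12–13] and [18]):* As $f$ ranges over an affine space of real functions of dimension at most $k$, the sets $\{f<0\}$ cut at most $(em/k)^k$ subsets from any $m\ge k\ge1$ points. The same holds for the sets $\{f\le0\}$. If a class of sets cuts at most $H$ subsets from any $m$ points, then its empirical frequencies in $m$ i.i.d. trials are all within $y$ of their probabilities, except with probability at most $8He^{-my^2/32}$.

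*Lemma A5 (symmetrization and contraction [14], bounded differences [17]):* Let $Y_1,\dots,Y_k$ be independent random sign vectors, let $T$ be a nonempty bounded set, and let $\psi:\mathbb R\to[0,1]$ be $1$-Lipschitz with $\psi(0)=0$. Put
$$S=\sup_{\lambda\in T}\sum_j\big[E\psi(\langle\lambda,Y_j\rangle)-\psi(\langle\lambda,Y_j\rangle)\big].$$
Then $ES\le2E\sup_{\lambda\in T}\langle\lambda,\sum_jY_j\rangle$, and $P\{S>ES+y\}\le e^{-2y^2/k}$ for $y>0$.

*Lemma A6 (Spencer [19], with Lovász, Spencer, and Vesztergombi [20]):* For every $m\times k$ matrix $Y$ with entries $\pm1$ and every $y\in[0,1]^k$, there is $y'\in\{0,1\}^k$ such that $\|Y(y-y')\|_\infty\le C\sqrt{k\log(2+m/k)}$, where $C$ is absolute.
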